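\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle\nabla #1,\nabla #2\rangle}
\newcommand{\RCD}{\mathrm{RCD}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Radial Bridges on Metric Measure Spaces:\\ A Wiener-Type Criterion and Rectifiability}
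\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The radial bridge imitates a Brownian bridge by using the distance to the target in place of the heat kernel. We determine when this is legitimate on compact geodesic metric measure spaces that are doubling, satisfy an $L^2$ Poincar\'e inequality and have quadratic energy. For each target, the Brownian bridge is either absolutely continuous or singular with respect to the radial bridge. An integral test in the volume and torsional rigidity of small balls decides which. We then allow any radial drift of the natural size whose strength depends only on time and distance, and show that the targets at which some such drift works lie in a rectifiable set. This rests on a characterization: such a space is rectifiable if and only if its heat kernel is asymptotically radial at almost every point. The radial bridge works at almost every target of a compact $\RCD(K,N)$ space, and at every target in the noncollapsed case. It fails at almost every target of a closed sub-Riemannian manifold whose rank is less than its dimension, and at every target for a certain continuous Riemannian metric on the two-torus.
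\end{abstract}

\section{Introduction}

Guided proposals are a standard tool for simulating diffusion bridges \cite{Clark,DH,SMZ}. The drift of a conditioned diffusion involves a transition density that is seldom known. One therefore simulates a process with an explicit drift and corrects for the difference by a likelihood ratio. On Riemannian manifolds, Jensen and Sommer \cite{JS} take this drift to be a multiple of the gradient of the squared distance to the target, and they call the result the radial bridge.

This drift needs no charts and no curvature tensor. It makes sense on shape spaces with singularities, on polyhedral complexes and on sub-Riemannian manifolds, where the heat kernel is even less accessible than on a smooth manifold. We ask on which spaces the distance can replace the heat kernel in this way.

We answer the question for compact geodesic spaces with a doubling measure, an $L^2$ Poincar\'e inequality and a quadratic energy. No curvature bound is assumed. Theorem~\ref{thm:criterion} gives a necessary and sufficient condition at each target. Like Wiener's test for boundary regularity, it is the convergence of an integral over scales of a static quantity. Theorems~\ref{thm:guides} and~\ref{thm:rect} show that the obstruction is geometric and cannot be removed by tuning the drift. If a radial drift of the natural size, with strength depending only on time and distance, works at every target of a set, then up to a null set that set is a countable union of bi-Lipschitz images of subsets of Euclidean spaces. Thus absolute continuity between two measures on path space forces the state space to be rectifiable.

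\subsection{Guided proposals}

Let $p_t$ be the heat kernel of $\frac12\Delta$, let $v$ be the target, and put $r=d(\cdot,v)$. The Brownian bridge and the radial bridge to $v$ at time $T$ have the generators
\begin{equation}\label{eq:generators}
\tfrac12\Delta+\nabla\log p_{T-t}(\cdot,v)
\qquad\text{and}\qquad
\tfrac12\Delta-\frac{\nabla r^2}{2(T-t)} .
\end{equation}
The scheme relies on an identity
\begin{equation}\label{eq:IS}
\E[f(X)\mid X_T=v]=\frac{\E^{\Qb}[f(X)\varphi_T]}{\E^{\Qb}[\varphi_T]}
\end{equation}
for bounded path functionals $f$, where $\Qb$ is the law of the radial bridge. A weight $\varphi_T$ with this property exists exactly when the Brownian bridge is absolutely continuous with respect to $\Qb$ up to the terminal time. On a smooth manifold, $\varphi_T$ is built from the Jacobian of the exponential map and the local time on the cut locus \cite{Thompson,JS}, that is, from the measure $\Delta r^2$. In our setting $\Delta r^2$ is only a distribution. We therefore work with the energy of the difference between the two drifts in \eqref{eq:generators}.

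\subsection{Bridge sampling beyond smooth manifolds}

Bridges yield estimates of transition densities, and hence likelihoods and diffusion means \cite{JS}. Several sample spaces of geometric statistics are not manifolds. Kendall's shape spaces are Alexandrov spaces, and spaces of phylogenetic trees are cubical complexes \cite{Nye}.

Theorem~\ref{thm:examples} establishes \eqref{eq:IS}, together with a formula for the heat kernel, at every target of a compact noncollapsed $\RCD(K,N)$ space. This includes compact finite-dimensional Alexandrov spaces and their singular points. On a general compact $\RCD(K,N)$ space the same holds at almost every target. The theorem also shows where the method stops. On closed sub-Riemannian manifolds of rank less than the dimension, every radial drift of the above kind fails at almost every target. For Riemannian metrics, Dini continuity is sufficient for the radial bridge, while the modulus of continuity $1/\log(1/h)$ is not.

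\subsection{Outline}

Section~\ref{sec:background} recalls the analysis that we use and discusses related work. Section~\ref{sec:girsanov} constructs the guided processes and proves a zero--one law. The main results are stated in Section~\ref{sec:main}. The integral test is proved in Section~\ref{sec:energy} and the rectifiability theorems in Section~\ref{sec:rect}. Section~\ref{sec:examples} treats the examples.

\subsection{Notation and conventions}\label{sec:notation}

The following assumptions and notation are in force everywhere.
\begin{itemize}
\item $(M,d)$ is a compact geodesic space with more than one point, and $\mu$ is a finite Borel measure on it. Integrals over $M$ and $L^q$ norms refer to $\mu$ unless another measure is shown.
\item With $V(z,\rho)=\mu(B(z,\rho))$, we have $0<V(z,2\rho)\le CV(z,\rho)$ for all $z$ and $\rho>0$.
\item With $\lip f(z)=\limsup_{x\to z}|f(x)-f(z)|/d(x,z)$, every Lipschitz $f$ and every ball $B$ of radius $\rho$ satisfy $\int_B|f-f_B|^2\le C\rho^2\int_B(\lip f)^2$. Here $f_B$ is the mean over $B$.
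\item The functional $f\mapsto\int(\lip f)^2$ is a quadratic form on Lipschitz functions.
\item For a target $v$ we write $r=d(\cdot,v)$, $\psi=r^2/2$, $B_\rho=B(v,\rho)$, $V(\rho)=V(v,\rho)$ and $p_s=p_s(\cdot,v)$. We put $\rho_*=\diam(M)/4$.
\item The constant $C$ may change from line to line. It never depends on the scale parameters $s,\rho,\eps$. We write $a\asymp b$ if $b/C\le a\le Cb$.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{The heat kernel}

The closure of $\frac12\int(\lip f)^2$ is a strongly local regular Dirichlet form, with domain $W^{1,2}$, generator $\frac12\Delta$ and semigroup $P_t$. Its carr\'e du champ $\ip fh$ satisfies $|\nabla f|=\lip f$ almost everywhere for Lipschitz $f$ \cite{Cheeger,Keith,AGS}. Since $M$ is geodesic,
\begin{equation}\label{eq:eikonal}
|\nabla r|=1\qquad\text{and}\qquad|\nabla\psi|^2=2\psi\qquad\text{almost everywhere.}
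\end{equation}
The intrinsic distance of the form is comparable to $d$. By \cite{Sturm}, there is a continuous symmetric heat kernel, and for some $\alpha>0$ and all $t>0$,
\begin{gather}
\frac{e^{-Cd(z,x)^2/t}}{CV(z,\sqrt t)}\le p_t(z,x)\le\frac{Ce^{-d(z,x)^2/(Ct)}}{V(z,\sqrt t)},\label{eq:gauss}\\
|\partial_tp_t(z,x)|\le\frac{C}{tV(z,\sqrt t)},\qquad
|p_t(z,x)-p_t(z,x')|\le\frac{C}{V(z,\sqrt t)}\Big(\frac{d(x,x')}{\sqrt t}\Big)^{\alpha}.\label{eq:holder}
\end{gather}
The spectrum is discrete and the eigenfunctions are continuous. We compare $p_s$ with the Gaussian density built from the distance,
\[
g_s=\frac{e^{-\psi/s}}{Z(s)},\qquad Z(s)=\int e^{-\psi/s}.
\]
Doubling gives $Z(s)\asymp V(\sqrt s)$ and $\int r^a(p_s+g_s)\le C_as^{a/2}$ for $a\ge0$.

\subsection{Charts and rectifiability}\label{sec:charts}

By Cheeger's theorem \cite{Cheeger}, almost all of $M$ is covered by countably many \emph{charts} $(U,\Phi)$. Here $U$ is Borel and $\Phi\colon M\to\R^n$ is Lipschitz. For every Lipschitz $f$ and almost every $z\in U$ there is a unique $df(z)\in\R^n$ with $\lip(f-df(z)\cdot\Phi)(z)=0$. We call $n$ the dimension of the chart; by \eqref{eq:eikonal}, $n\ge1$.

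Let $G=(\ip{\Phi_i}{\Phi_j})_{ij}$. At almost every $z\in U$ the matrix $G(z)$ is positive definite and $\lip(\xi\cdot\Phi)(z)^2=\xi^TG(z)\xi$ for all $\xi$. Hence
\begin{equation}\label{eq:chartlip}
\limsup_{x\to z}\frac{|G(z)^{-1/2}(\Phi(x)-\Phi(z))|}{d(x,z)}\le1 .
\end{equation}
Also $\ip fh=df^TG\,dh$ almost everywhere on $U$, so every Gram matrix of gradients has rank at most $n$ there. The image of $\mu|_U$ under $\Phi$ is absolutely continuous with respect to Lebesgue measure \cite{DMR}.

A Borel set is \emph{rectifiable} if, up to a $\mu$-null set, it is a countable union of Borel sets $E_i$ such that $E_i$ is bi-Lipschitz equivalent to a subset of some $\R^{n_i}$ and $\mu|_{E_i}\ll\cH^{n_i}$.

\subsection{Brownian motion and Brownian bridges}

Let $\Pb^x$ be the law of the diffusion $X$ with transition density $p_t$, started at $x$. For continuous $f\in W^{1,2}$, Fukushima's decomposition provides the martingale part $M^f$ of $f(X)$, and $d[M^f,M^h]_t=\ip fh(X_t)\,dt$ \cite[Section 5.2]{FOT}. By \eqref{eq:eikonal}, $W=M^r$ is a standard real Brownian motion. It is defined for every starting point: $X_\eps$ has a density, so the increments after time $\eps$ are defined, and they converge in $L^2$ as $\eps\to0$.

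We work on $C([0,T),M)$ with its natural filtration $(\cF_t)$. The Brownian bridge $\Pb^{x,v}_T$ has density
\[
N_t=p_{T-t}(X_t)/p_T(x)
\]
with respect to $\Pb^x$ on $\cF_t$. Expanding $p_{T-t}$ in eigenfunctions shows that $N$ is the stochastic exponential of a continuous local martingale $L$ with
\begin{equation}\label{eq:brackets}
d[L]_t=|\nabla\log p_{T-t}|^2(X_t)\,dt,\qquad d[L,W]_t=\ip{\log p_{T-t}}{r}(X_t)\,dt .
\end{equation}

\subsection{Related constructions}

On manifolds the radial bridge is Thompson's Fermi bridge to a point \cite{Thompson}, and Li \cite{Li} studied other time dependences of its drift. Corstanje et al.\ \cite{CMSS} guide with a known heat kernel instead. On sub-Riemannian manifolds, Grong, Habermann and Sommer \cite{GHS} learn the drift by score matching. We know of no earlier criterion for the validity of the radial bridge without a smooth structure.

The closest precedent for Theorem~\ref{thm:rect} is due to Carron and Tewodrose \cite{CT}: a complete metric measure space whose heat kernel is exactly the Euclidean Gaussian is a Euclidean space. Our hypothesis is only asymptotic, and it does not prescribe the radial profile.

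Manifolds with exactly radial heat kernels are harmonic manifolds, and their compact $\RCD$ counterparts are studied in \cite{Huang}. From that theory we borrow the idea of embedding the space into a Hilbert space by radial kernels, as in Szab\'o \cite{Szabo} and Ranjan and Shah \cite{RS}. Comparing a tangent space at zero and at infinity goes back to Preiss \cite{Preiss}. Rectifiability criteria that start from assumptions on the dimension or on the tangent spaces are given in \cite{David,Bate}; we make neither kind of assumption. Theorem~\ref{thm:guides} is similar in spirit to the theorem that absolute continuity of harmonic measure implies rectifiability \cite{AHM}, although the proofs are unrelated.

\section{A Girsanov change of measure}\label{sec:girsanov}

A \emph{radial guide} is a Borel function $\lambda\colon(0,\infty)\times[0,\infty)\to\R$, possibly depending on $v$, such that
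\begin{equation}\label{eq:size}
|\lambda(s,\rho)|\le C\big(\rho/s+s^{-1/2}\big).
\end{equation}
This is the natural size referred to above. For $t<T$ put
\[
D_t=\exp\Big(\int_0^t\lambda(T-u,r(X_u))\,dW_u-\frac12\int_0^t\lambda(T-u,r(X_u))^2\,du\Big).
\]
The integrand is bounded on $[0,t]$, so $D$ is a martingale. The measures $D_t\Pb^x|_{\cF_t}$ extend to a probability measure $\Qb^{x,v}_T$ on $C([0,T),M)$. By Girsanov's theorem, $X$ has the drift $\lambda(T-t,r)\nabla r$ under this measure. The \emph{radial bridge} is the case $\lambda(s,\rho)=-\rho/s$.

We call a guide \emph{valid at $v$} if $\Pb^{x,v}_T\ll\Qb^{x,v}_T$ for all $x\in M$ and $T>0$.

\begin{lemma}\label{lem:01}
Let $\lambda$ be a radial guide and $\Gamma_s=|\nabla\log p_s-\lambda(s,r)\nabla r|^2$.
\begin{enumerate}
\item[(i)] If $\lambda$ is not valid at $v$, then $\Pb^{x,v}_T\perp\Qb^{x,v}_T$ for all $x$ and $T$.
\item[(ii)] If $\int_0^1\int\Gamma_sp_s\,d\mu\,ds<\infty$, then $\lambda$ is valid at $v$.
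\item[(iii)] If $\lambda$ is valid at $v$, then $\int_0^1\int_{B_{R\sqrt s}}\Gamma_sp_s\,d\mu\,ds<\infty$ for every $R\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cF_t$ we have $d\Qb^{x,v}_T/d\Pb^{x,v}_T=D_t/N_t$. By \eqref{eq:brackets} and Girsanov's theorem, this is the stochastic exponential of a continuous $\Pb^{x,v}_T$-local martingale with bracket $A_t=\int_0^t\Gamma_{T-u}(X_u)\,du$. Its limit as $t\uparrow T$ is the density of the absolutely continuous part of $\Qb^{x,v}_T$. Almost surely, that limit is positive on $\{A_T<\infty\}$ and zero on $\{A_T=\infty\}$. So $\Pb^{x,v}_T\ll\Qb^{x,v}_T$ if $A_T<\infty$ almost surely under the bridge, and the measures are singular if $A_T=\infty$ almost surely.

Under the bridge, the law of $(X_{T-s})_{0<s\le T/2}$ has the positive density $p_{T/2}(X_{T/2},x)/p_T(v,x)$ with respect to $\Pb^v$. It therefore suffices to consider the event that $\int_0^\eps\Gamma_s(X_s)\,ds<\infty$ for some $\eps>0$, under $\Pb^v$. This event does not involve $x$ or $T$, and it has probability $0$ or $1$ by Blumenthal's law. This proves (i) and (ii).

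For (iii), let $\Gamma'_s=\Gamma_s1_{B_{R\sqrt s}}$ and $J_\eps=\int_\eps^1\Gamma'_s(X_s)\,ds$. Constants may depend on $R$. Fix $s\in[\eps,1]$ and $z\in B_{R\sqrt s}$. For $t\ge2s$, \eqref{eq:gauss} gives $p_{t-s}(z,\cdot)\le Cp_t$ on $B_{R\sqrt t}$, so
\[
P_{t-s}\Gamma'_t(z)\le C\int\Gamma_t'p_t .
\]
For $s<t\le2s$, \eqref{eq:gauss} and \eqref{eq:size} give $\Gamma'_t\le CV(\sqrt s)^2|\nabla p_t|^2+C/s$. Moreover,
\[
\frac{d}{dt}P_{t-s}(p_t^2)(z)=P_{t-s}\big(|\nabla p_t|^2+4p_t\partial_tp_t\big)(z).
\]
Integrating this identity and using \eqref{eq:gauss} and \eqref{eq:holder} yields $\int_s^{2s}P_{t-s}\Gamma'_t(z)\,dt\le C$. The Markov property now gives
\[
\E^v[J_\eps^2]\le C\,\E^v[J_\eps]\,\big(1+\E^v[J_\eps]\big).
\]
Suppose that $\E^v[J_\eps]\to\infty$. By the Paley--Zygmund inequality, $\Pb^v(J_\eps\ge\E^v[J_\eps]/2)$ stays bounded away from zero. Then $J_0=\infty$ with positive probability, and $\lambda$ is not valid.
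\end{proof}

\section{Bridge simulation on metric measure spaces}\label{sec:main}

\subsection{The radial bridge}

For $\rho\le\rho_*$, the torsional rigidity of $B_\rho$ is
\[
\cT(\rho)=\sup\Big\{\frac{(\int\phi)^2}{\int|\nabla\phi|^2}:\ \phi\not\equiv0\text{ Lipschitz},\ \phi=0\text{ outside }B_\rho\Big\}.
\]
In Euclidean space the supremum is attained by $(\rho^2-r^2)_+$. In general, we measure how far this function is from being optimal by the number $\beta(\rho)\in[0,1]$ with
\begin{equation}\label{eq:beta}
\beta(\rho)^2=1-\frac{\big(\int_{B_\rho}(\rho^2-r^2)\big)^2}{4\,\cT(\rho)\int_{B_\rho}r^2}.
\end{equation}
The two integrals in \eqref{eq:beta} are determined by the volume function $V$. We also write $S(s)=\E^v[r(X_s)^2]$ for the mean square displacement.

\begin{theorem}\label{thm:criterion}
Under the assumptions of Section~\ref{sec:notation}, the following are equivalent for each $v\in M$.
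\begin{enumerate}
\item[(a)] The radial bridge is valid at $v$.
\item[(b)] $\displaystyle\int_0^{\rho_*}\beta(\rho)^2\,\frac{d\rho}{\rho}<\infty$.
\item[(c)] $\displaystyle\sup_{0<\eps<1}\Big\{2\log\frac1{V(\sqrt\eps)}-\int_\eps^1\frac{S(s)}{s^2}\,ds\Big\}<\infty$.
\end{enumerate}
If they fail, the radial bridge and the Brownian bridge are mutually singular for all $x$ and $T$. If they hold, then $\varphi_t=g_{T-t}(X_t)/D_t$ converges in $L^1(\Qb^{x,v}_T)$ as $t\uparrow T$. The limit $\varphi_T$ satisfies \eqref{eq:IS}, and
\begin{equation}\label{eq:density}
p_T(x,v)=\E^{\Qb}[\varphi_T].
\end{equation}
\end{theorem}

The weight $\varphi_t$ does not involve the heat kernel. The proof, in Section~\ref{sec:energy}, shows that each of the three conditions is equivalent to integrability in $s$ of the Fisher information of $p_s$ relative to $g_s$.

\begin{example}
Let $M$ be a finite Euclidean polyhedral complex of pure dimension $n$, with $\mu=\cH^n$, that satisfies our assumptions. Near any $v$, the field $\nabla\psi$ has divergence $n$ in each top-dimensional cell and is tangent to the faces through $v$. Thus $\Delta\psi=n$ near $v$, and $\beta(\rho)=0$ for small $\rho$. The radial bridge is valid at every target.
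\end{example}

\subsection{The case of general radial guides}

Define
\[
\omega(v,s)=\frac{\sup\{|p_s(v,x)-p_s(v,x')|:\ d(v,x)=d(v,x')\}}{p_s(v,v)},
\qquad
\cR=\Big\{v:\ \lim_{s\to0}\omega(v,s)=0\Big\}.
\]
We say that the heat kernel is \emph{asymptotically radial} at the points of $\cR$. The function $\omega$ is upper semicontinuous, so $\cR$ is Borel.

\begin{theorem}\label{thm:guides}
If some radial guide is valid at $v$, then $v\in\cR$. In particular, the targets that admit a valid radial guide are contained in a rectifiable set.
\end{theorem}

The second statement follows from the next theorem, which does not refer to bridges.

\begin{theorem}\label{thm:rect}
Under the assumptions of Section~\ref{sec:notation}, the set $\cR$ is rectifiable. Its part in a chart of dimension $n$ is, up to a null set, a countable union of bi-Lipschitz images of subsets of $\R^n$. Conversely, almost every point of any rectifiable set belongs to $\cR$. Thus $M$ is rectifiable if and only if its heat kernel is asymptotically radial almost everywhere.
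\end{theorem}

The proof has three steps. On each blow-up of $M$ at a typical point of $\cR$, the heat kernel at large times produces a Hilbertian pseudometric that is radial about every point. Such a pseudometric is asymptotic to a multiple of the distance at zero and at infinity, and it lies between these two multiples. Finally, a comparison with the chart shows that both multiples equal $n^{-1/2}$.

Our last result applies the theorems to specific geometries.

\begin{theorem}\label{thm:examples}
\begin{enumerate}
\item[(i)] On a compact $\RCD(K,N)$ space with $N<\infty$, the radial bridge is valid at $\mu$-almost every target. If $\mu=\cH^N$, it is valid at every target.
\item[(ii)] Let $M$ be a closed connected sub-Riemannian manifold with a smooth volume, whose bracket-generating distribution has constant rank less than $\dim M$. At almost every target, no radial guide is valid.
\item[(iii)] On a closed connected manifold with a Dini continuous Riemannian metric, the radial bridge is valid at every target. There is a Riemannian metric on the two-torus, with modulus of continuity $O(1/\log(1/h))$, for which it is valid at no target.
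\end{enumerate}
\end{theorem}

\begin{remark}
Validity is the direction of absolute continuity that importance sampling needs. We make no claim about the reverse relation $\Qb^{x,v}_T\ll\Pb^{x,v}_T$.
\end{remark}

\section{Energy of the radial bridge}\label{sec:energy}

Throughout this section $\lambda(s,\rho)=-\rho/s$. Put
\[
w_s=\log(p_s/g_s),\qquad H(s)=\int w_sp_s,\qquad I(s)=\int|\nabla w_s|^2p_s .
\]
Then $\Gamma_s=|\nabla w_s|^2$. Since $w_s\le C+\psi/s$, the relative entropy satisfies $0\le H(s)\le C$. We often omit the index $s$.

\subsection{An entropy identity}

\begin{lemma}\label{lem:entropy}
For $s>0$,
\begin{equation}\label{eq:entropy}
I+2H'=\frac1s\int\ip{\psi}{(p-g)}=2\frac{Z'}{Z}-\frac{S'}{s}.
\end{equation}
Consequently, for $0<\eps<1$,
\begin{equation}\label{eq:integrated}
\int_\eps^1I(s)\,ds=2\log\frac1{V(\sqrt\eps)}-\int_\eps^1\frac{S(s)}{s^2}\,ds+O(1).
\end{equation}
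\end{lemma}

\begin{proof}
We have $\partial_s\log g=\psi/s^2-Z'/Z$ and $Z'/Z=s^{-2}\int\psi g$. The heat equation gives
\[
2H'=-\int\ip pw-\frac2{s^2}\int\psi(p-g).
\]
Using $p\nabla w=\nabla p+p\nabla\psi/s$ twice, together with \eqref{eq:eikonal}, we find
\[
\int\ip pw=I-\frac1s\int p\ip\psi w=I-\frac1s\int\ip\psi p-\frac2{s^2}\int\psi p .
\]
Also $\int\ip\psi g=-\frac2s\int\psi g$ and $S'=-\int\ip\psi p$. This proves \eqref{eq:entropy}. For \eqref{eq:integrated}, integrate by parts and use that $H$ and $S(s)/s$ are bounded and that $Z(\eps)\asymp V(\sqrt\eps)$.
\end{proof}

For $0<s\le1$ and $i\ge0$, let $\rho_i=2^{i+1}\sqrt s$. Put $A_0=B_{\rho_0}$ and $A_i=B_{\rho_i}\setminus B_{\rho_i/4}$ for $i\ge1$.

\begin{lemma}\label{lem:annuli}
For all such $s$ and $i$,
\[
\int_{A_i}\big(|p-g|^2+s|\nabla(p-g)|^2\big)\le Ce^{-4^i/C}\,\frac{sI(s)}{V(\sqrt s)} .
\]
In particular, $\|p_s-g_s\|_1^2\le CsI(s)$.
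\end{lemma}

\begin{proof}
Let $f=\sqrt{p/g}$, so that $\int|\nabla f|^2g=I/4$. Let $c$ be the mean of $f$ over $B_{\sqrt s}$. By \eqref{eq:gauss}, $0\le c\le C$. For $a\ge\sqrt s$, the Poincar\'e inequality and doubling give
\[
\int_{B_a}|f-c|^2\le C(a/\sqrt s)^C\,s\int_{B_a}|\nabla f|^2 .
\]
The function $\min\{g,e^{-1/2}/Z\}1_{B_{\rho_i}}$ is comparable to $g1_{B_{\rho_i}}$. It is nonincreasing in $r$ and constant on $B_{\sqrt s}$, so it is a mixture of indicators of balls $B_a$ with $\sqrt s\le a\le\rho_i$. Hence
\begin{equation}\label{eq:hellinger}
\int_{B_{\rho_i}}(\sqrt p-c\sqrt g)^2\le C2^{Ci}sI .
\end{equation}
On $A_i$ we have
\begin{equation}\label{eq:tail}
p+g\le Ce^{-4^i/C}/V(\sqrt s).
\end{equation}
Applying the Cauchy--Schwarz inequality on each $A_i$ and summing, we get
\[
|1-c|\le|1-c^2|=\Big|\int(p-c^2g)\Big|\le C\sqrt{sI}.
\]
So \eqref{eq:hellinger} also holds with $c=1$. The claim now follows from \eqref{eq:tail}, because $|p-g|^2\le2(p+g)(\sqrt p-\sqrt g)^2$ and $\nabla(p-g)=p\nabla w-(p-g)\nabla\psi/s$.
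\end{proof}

\subsection{Comparison with the torsion problem}

Let $W_0(\rho)$ be the closure in $W^{1,2}$ of the Lipschitz functions that vanish outside $B_\rho$. Let $\rho\le\rho_*$. There are points at every distance up to $2\rho$ from $v$. Doubling and the Poincar\'e inequality therefore give $\int_{B_\rho}r^2\asymp\rho^2V(\rho)$, and $\|\phi\|_2\le C\rho\|\nabla\phi\|_2$ on $W_0(\rho)$.

Let $u_\rho\in W_0(\rho)$ solve $\int\ip{u_\rho}\phi=\int\phi$ for all $\phi\in W_0(\rho)$. Then $\cT(\rho)=\|\nabla u_\rho\|_2^2$. By \eqref{eq:beta}, $\beta(\rho)$ is the sine of the angle between $u_\rho$ and $f_\rho=(\rho^2-r^2)_+/2$ in the energy inner product. Since $\nabla f_\rho=-\nabla\psi$ on $B_\rho$, this means that
\begin{equation}\label{eq:dual}
\beta(\rho)\Big(\int_{B_\rho}r^2\Big)^{1/2}
=\min_{k\in\R}\ \sup_{0\ne\phi\in W_0(\rho)}\frac{\big|\int\ip\psi\phi+k\int\phi\big|}{\|\nabla\phi\|_2}.
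\end{equation}
So $\beta$ measures the distance of the distribution $\Delta\psi$ from the constants. Let $k(\rho)$ be the minimizer. For $\rho>\rho_*$ set $\beta(\rho)=1$ and $k(\rho)=0$. For every $\rho>0$ and $\phi\in W_0(\rho)$ we then have
\begin{equation}\label{eq:test}
\Big|\int\ip\psi\phi+k(\rho)\int\phi\Big|\le\beta(\rho)\,\rho V(\rho)^{1/2}\|\nabla\phi\|_2 .
\end{equation}
Using \eqref{eq:test} at the radii $\rho$ and $2\rho$, with $\phi=f_\rho$, gives
\begin{equation}\label{eq:k}
|k(\rho)-k(2\rho)|\le C\big(\beta(\rho)+\beta(2\rho)\big).
\end{equation}

\begin{lemma}\label{lem:upper}
If $\int_0^{\rho_*}\beta(\rho)^2\,d\rho/\rho<\infty$, then $\int_0^1I(s)\,ds<\infty$.
\end{lemma}

\begin{proof}
Take a finite partition of unity $(\chi_i)$ in which $\chi_i$ vanishes outside $A_i$ and is $Cs^{-1/2}$-Lipschitz. Put $\phi_i=\chi_i(p-g)\in W_0(\rho_i)$. Lemma~\ref{lem:annuli} and doubling give
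\[
\rho_iV(\rho_i)^{1/2}\|\nabla\phi_i\|_2+\|\phi_i\|_1\le C4^{-i}\sqrt{sI}.
\]
Since $\sum_i\int\phi_i=0$,
\[
\int\ip\psi{(p-g)}=\sum_i\Big(\int\ip\psi{\phi_i}+k(\rho_i)\int\phi_i\Big)-\sum_i\big(k(\rho_i)-k(\rho_0)\big)\int\phi_i .
\]
By \eqref{eq:test} and \eqref{eq:k}, this is at most $C\bar\beta(s)\sqrt{sI}$, where $\bar\beta(s)=\sum_i2^{-i}\beta(\rho_i)$. So \eqref{eq:entropy} gives
\[
I+2H'\le I/2+C\bar\beta^2/s .
\]
As $H$ is bounded, it remains to observe that
\[
\int_0^1\bar\beta(s)^2\,\frac{ds}s\le C\sum_i2^{-i}\int_0^{2^{i+1}}\beta(\rho)^2\,\frac{d\rho}\rho\le C\sum_i2^{-i}(1+i)<\infty.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
For $\rho\le\rho_*$,
\[
\beta(\rho)^2\le C\int_{\rho^2}^{2\rho^2}\int_{B_{\sqrt s}}|\nabla w_s|^2p_s\,d\mu\,ds .
\]
\end{lemma}

\begin{proof}
For $\rho^2\le s\le2\rho^2$ put $h_s=V(\rho)p_se^{\psi/s}$. On $B_\rho$ we have $h_s\asymp1$ and $\nabla h_s=h_s\nabla w_s$. Let $\phi\in W_0(\rho)$, and test the heat equation with $e^{\psi/s}\phi$. By \eqref{eq:eikonal}, the terms containing $\psi/s^2$ cancel, leaving
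\[
2\frac d{ds}\int h_s\phi=\frac1s\int h_s\ip\psi\phi-\int\ip{h_s}\phi-\frac1s\int\phi\ip{h_s}\psi .
\]
Fix a nonzero smooth $\eta\ge0$ with compact support in $(1,2)$. Multiply by $\eta(s/\rho^2)$ and integrate in $s$, moving the time derivative onto $\eta$.

In the two terms that contain $h_s$ without a gradient, replace $h_s$ by its mean $\bar h_s$ over $B_\rho$. We have $\|h_s-\bar h_s\|_{L^2(B_\rho)}\le C\rho\|\nabla h_s\|_{L^2(B_\rho)}$ and $\|\phi\|_2\le C\rho\|\nabla\phi\|_2$, and $|\nabla\psi|\le\rho$ on $B_\rho$. Therefore
\[
\Big|a\int\ip\psi\phi+b\int\phi\Big|\le C\|\nabla\phi\|_2\int_{\rho^2}^{2\rho^2}\|\nabla h_s\|_{L^2(B_\rho)}\,ds,
\]
where $a=\int\eta(s/\rho^2)\bar h_s\,ds/s\asymp1$ and $b=2\rho^{-2}\int\eta'(s/\rho^2)\bar h_s\,ds$ do not depend on $\phi$. Finally, $|\nabla h_s|^2\le CV(\rho)|\nabla w_s|^2p_s$ on $B_\rho\subset B_{\sqrt s}$. Apply the Cauchy--Schwarz inequality in $s$, and use \eqref{eq:dual} with $k=b/a$.
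\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
If $\int_0^1I<\infty$, then (a) holds by Lemma~\ref{lem:01}(ii). If (a) holds, then (b) follows from Lemma~\ref{lem:01}(iii) by integrating Lemma~\ref{lem:lower} against $d\rho/\rho$. If (b) holds, then $\int_0^1I<\infty$ by Lemma~\ref{lem:upper}. By \eqref{eq:integrated}, this finiteness is also equivalent to (c). The singularity statement is Lemma~\ref{lem:01}(i).

Assume that the conditions hold. By Lemma~\ref{lem:annuli}, $\int_0^1\|p_s-g_s\|_1^2\,ds/s<\infty$. By \eqref{eq:gauss}, \eqref{eq:holder} and the formula for $g_s$, the norm $\|p_s-g_s\|_1$ is uniformly continuous in $\log s$. Hence it tends to zero as $s\to0$. It follows that
\[
\E^{\Qb}\big|\varphi_t-p_T(x,v)N_t/D_t\big|=\E^x\big[|g_{T-t}-p_{T-t}|(X_t)\big]\le\|p_t(x,\cdot)\|_\infty\|g_{T-t}-p_{T-t}\|_1\longrightarrow0 .
\]
By (a), $N_t/D_t$ converges in $L^1(\Qb^{x,v}_T)$ to $d\Pb^{x,v}_T/d\Qb^{x,v}_T$. Thus $\varphi_T=p_T(x,v)\,d\Pb^{x,v}_T/d\Qb^{x,v}_T$, which gives \eqref{eq:IS} and \eqref{eq:density}.
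\end{proof}

\section{Proof of Theorems \ref{thm:guides} and \ref{thm:rect}}\label{sec:rect}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:guides}]
Let $\lambda$ be valid at $v$. Put $\Lambda(s,\rho)=\int_0^\rho\lambda(s,a)\,da$ and $q_s=\log p_s-\Lambda(s,r)$, so that $\Gamma_s=|\nabla q_s|^2$. Suppose that $\omega(v,s_j)>\eps$ for a sequence $s_j\to0$, and choose points $x_j,x_j'$, equidistant from $v$, that witness this. By \eqref{eq:gauss}, they lie in $B_{R\sqrt{s_j}}$ for a fixed $R\ge1$.

By \eqref{eq:gauss} and \eqref{eq:holder}, there is $c>0$ such that for all $j$ and all $s\in[s_j,(1+c)s_j]$,
\[
|q_s(x_j)-q_s(x_j')|=|\log p_s(x_j)-\log p_s(x'_j)|\ge c .
\]
By the same bounds and \eqref{eq:size}, $q_s$ is H\"older continuous on $B_{2R\sqrt s}$ in the metric $d/\sqrt s$, uniformly in $s$. Its values on two balls about $x_j$ and $x'_j$, of radius comparable to $\sqrt s$, therefore differ by at least $c/2$. The Poincar\'e inequality and \eqref{eq:gauss} give $\int_{B_{2R\sqrt s}}\Gamma_sp_s\ge1/(Cs)$ on each of these time intervals. This contradicts Lemma~\ref{lem:01}(iii).
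\end{proof}

\subsection{Blow-ups}\label{sec:blowups}

\begin{lemma}\label{lem:cov}
Let $(U,\Phi)$ be a chart. For almost every $z$, as $s\to0$,
\begin{equation}\label{eq:cov}
\frac1{\sqrt s}\int p_s(z,\cdot)\big(\Phi-\Phi(z)\big)\to0,\qquad
\frac1s\int p_s(z,\cdot)\big(\Phi-\Phi(z)\big)\big(\Phi-\Phi(z)\big)^T\to G(z).
\end{equation}
\end{lemma}

\begin{proof}
For continuous $f\in W^{1,2}$, consider the seminorm
\[
T_sf(z)=\Big(\frac1s\int p_s(z,\cdot)|f-f(z)|^2\Big)^{1/2}.
\]
By polarization, it suffices to show that $T_sf\to|\nabla f|$ and $(P_sf-f)/\sqrt s\to0$ almost everywhere. Summing the Poincar\'e inequality over dyadic balls about $z$ and using \eqref{eq:gauss} gives
\[
|P_sf-f|/\sqrt s\le T_sf\le C\big(\mathcal M|\nabla f|^2\big)^{1/2},
\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. Since $\mathcal M$ is of weak type $(1,1)$, it is enough to treat a dense class of functions.

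Let $f$ be a finite linear combination of eigenfunctions. Then $P_sf-f=O(s)$, and
\[
T_sf(z)^2=\frac1s\int_0^sP_t\big(|\nabla f|^2+(f-f(z))\Delta f\big)(z)\,dt .
\]
This tends to $|\nabla f|^2(z)$ at every Lebesgue point of $|\nabla f|^2$.
\end{proof}

Fix a chart $(U,\Phi)$ of dimension $n$. By the theorems of Egorov and Lusin, almost all of $U\cap\cR$ is covered by countably many compact subsets $E$ with the following properties. The matrix $G$ is continuous and positive definite on $E$, and the relations \eqref{eq:chartlip}, \eqref{eq:cov} and $\omega(z,s)\to0$ hold uniformly in $z\in E$. Fix such a set $E$ and a density point $v\in E$. After a linear change of $\Phi$, we may assume that $G(v)$ is the identity.

Consider sequences $v_j\to v$ and $\rho_j\to0$ such that, for every $R$,
\begin{equation}\label{eq:dense}
\mu\big(B(v_j,R\rho_j)\setminus E\big)=o\big(V(v_j,\rho_j)\big).
\end{equation}
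The choice $v_j=v$ is always allowed. Let $M_j$ be $M$ with base point $v_j$, metric $d/\rho_j$ and measure $\mu/V(v_j,\rho_j)$. Its heat kernel is $V(v_j,\rho_j)p_{\rho_j^2t}$, and it carries the map $(\Phi-\Phi(v_j))/\rho_j$.

By doubling, \eqref{eq:gauss}, \eqref{eq:holder} and the Arzel\`a--Ascoli theorem, a subsequence converges in the pointed measured Gromov--Hausdorff sense, and the kernels and maps converge locally uniformly. Let $\cS$ be the class of all limits $Y=(Y,d,\mu,o,p,\pi)$, where $o$ is the base point and $\pi$ is the limit map. This class is closed under rescaling and under changes of base point. By a diagonal argument, it is also closed under limits.

By \eqref{eq:dense}, every point of $Y\in\cS$ is a limit of points of $E$. Hence each $Y\in\cS$ has the following properties.
\begin{enumerate}
\item[(S1)] $Y$ is proper, geodesic, unbounded and doubling. The kernel $p$ is continuous and symmetric, defines a Markov semigroup, and satisfies \eqref{eq:gauss}.
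\item[(S2)] $p_t(z,x)=p_t(z,x')$ whenever $d(z,x)=d(z,x')$.
\item[(S3)] $\pi\colon Y\to\R^n$ is $1$-Lipschitz. Under $p_s(z,\cdot)\mu$, the vector $\pi-\pi(z)$ has mean zero and covariance $s\,\mathrm{Id}$, for all $z$ and $s$.
\end{enumerate}
For (S2), approximate the three points in $M_j$, with the approximation of $z$ in $E$. Then move the farther of the other two along a geodesic until the two distances agree.

\subsection{Radial pseudometrics}

Call a pseudometric $\delta$ on $Y$ \emph{radial} if it is continuous and if, for each $z$, there is a function $F_z$ with $\delta(z,x)=F_z(d(z,x))$ for all $x$. Call it \emph{Hilbertian} if it is induced by a map into a Hilbert space. The latter property can be checked on finite subsets, so it passes to limits.

\begin{lemma}\label{lem:radial}
Let $\delta$ be a radial pseudometric on $Y\in\cS$. Then
\[
c_0:=\lim_{\rho\to0}\frac{F_z(\rho)}\rho=\sup_{\rho>0}\frac{F_z(\rho)}\rho\in[0,\infty]
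\]
exists and does not depend on $z$. If $c_0<\infty$, the same holds for
\[
c_\infty:=\lim_{\rho\to\infty}\frac{F_z(\rho)}\rho=\inf_{\rho>0}\frac{F_z(\rho)}\rho ,
\]
and consequently $c_\infty d\le\delta\le c_0d$.
\end{lemma}

\begin{proof}
Let $z=z_0,z_1,\dots,z_m$ be spaced at distance $h$ along a geodesic. Radiality about $z_i$ gives $\delta(z_{i-1},z_i)=\delta(z_i,z_{i+1})$. Hence
\[
F_z(mh)\le mF_z(h)\qquad\text{and}\qquad F_z(h)=F_{z_m}(h).
\]
The inequality and the continuity of $F_z$ give $\liminf_{h\to0}F_z(h)/h\ge F_z(\rho)/\rho$ for every $\rho$. So the first limit exists and equals the supremum. The equality, with $h=d(z,z')/m$ and $m\to\infty$, shows that the limit is the same at any two points $z,z'$.

If $c_0<\infty$, then $F_z(\rho)\le\lfloor\rho/h\rfloor F_z(h)+c_0h$. So the second limit exists and equals the infimum. It does not depend on $z$, because $|\delta(z,x)-\delta(z',x)|\le\delta(z,z')$.
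\end{proof}

\begin{lemma}\label{lem:delta}
Every $Y\in\cS$ carries a radial Hilbertian pseudometric $\delta\le Cd$ such that
\begin{equation}\label{eq:deltamoment}
\int p_s(z,\cdot)\,\delta(z,\cdot)^2\,d\mu=s\qquad\text{for all }z\in Y,\ s>0 .
\end{equation}
\end{lemma}

\begin{proof}
Divide a geodesic from $z$ to $z'$ into $m$ equal parts by points $z_i$. By (S2) and symmetry, $p_t(z_0,z_1)=p_t(z_{m-1},z_m)$. Letting $m\to\infty$ shows that $a(t)=p_t(z,z)$ does not depend on $z$.

By the spectral theorem, $a(t)=\int_{[0,\infty)}e^{-\theta t}\,\nu(d\theta)$ for a positive measure $\nu$. By (S1), $\mu(Y)=\infty$ and $a(t)\asymp1/V(z,\sqrt t)$. So $a(t)$ tends to zero as $t\to\infty$, but only polynomially fast. It follows that $\nu$ has no atom at zero and charges every interval $(0,\eps)$. Therefore $a'(t+s)/a'(t)\to1$ as $t\to\infty$, locally uniformly in $s$.

Define
\[
\delta_t(z,x)^2=\frac{a(t)-p_t(z,x)}{|a'(t)|}=\frac{\|p_{t/2}(z,\cdot)-p_{t/2}(x,\cdot)\|_2^2}{2|a'(t)|}.
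\]
This is a radial Hilbertian pseudometric, and
\[
\int p_s(z,\cdot)\,\delta_t(z,\cdot)^2\,d\mu=\frac{a(t)-a(t+s)}{|a'(t)|}.
\]
The right side is at most $s$ by convexity, and it tends to $s$ as $t\to\infty$.

By \eqref{eq:gauss}, $\int_{B(z,\sqrt s)}p_s(z,\cdot)d(z,\cdot)^2\,d\mu\ge s/C$. Letting $s\to0$, we see that the constant $c_0$ of $\delta_t$ is bounded independently of $t$. Thus $\delta_t\le Cd$ by Lemma~\ref{lem:radial}. Let $\delta$ be a locally uniform limit of $\delta_t$ along a sequence $t\to\infty$. Dominated convergence gives \eqref{eq:deltamoment}.
\end{proof}

\subsection{Flat blow-ups}

The next lemma ties the diffusion on a flat blow-up to the dimension of the chart.

\begin{lemma}\label{lem:flat}
Suppose that $Y\in\cS$ embeds isometrically into a Hilbert space, and that
\[
\int p_s(z,\cdot)\,d(z,\cdot)^2\,d\mu=\kappa s\qquad\text{for all $z$ and $s$.}
\]
Then $\kappa=n$.
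\end{lemma}

\begin{proof}
By (S3), $\kappa\ge n$. Since $Y$ is geodesic, it is a convex set. Since it is doubling, it has a finite dimension $k\ge1$. Blowing up at a relative interior point does not change $\kappa$, so we may assume that $Y=\R^k$.

\emph{Step 1: isotropy.} We claim that, with $\sigma=\kappa/k$,
\begin{equation}\label{eq:iso}
\int p_s(z,x)(x-z)(x-z)^T\,\mu(dx)=\sigma s\,\mathrm{Id}\qquad\text{and}\qquad\sigma\ge1 .
\end{equation}
For $k=1$ this is clear, so let $k\ge2$. Two points at distance at most $2\rho$ are both at distance exactly $\rho$ from some third point. By (S2) and symmetry, the value of $p_s(z,\cdot)$ on the sphere of radius $\rho$ about $z$ is therefore independent of $z$. So $p_s(z,x)=h_s(x-z)$ for a rotation-invariant function $h_s$, and $h_s*\mu=1$.

By \eqref{eq:gauss}, $h_s/\int h_s\,dx$ is an approximate identity. Hence $\mu$ is a distributional limit of constants, that is, a multiple of Lebesgue measure. This gives the first part of \eqref{eq:iso}. Now take a point $z$ at which the coordinate $\pi_1$ is differentiable, and let $s\to0$ in (S3). We get $1=\sigma|\nabla\pi_1(z)|^2\le\sigma$.

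\emph{Step 2: $\sigma=1$.} Let $M_j\to Y$ as in the definition of $\cS$. Suppose that $f_j$ are uniformly Lipschitz functions on $M_j$, supported in balls of fixed radius about $v_j$, that converge uniformly to $f\in C^1_c(\R^k)$. The spectral theorem gives
\[
\int_{M_j}|\nabla f_j|^2\ge\frac1s\iint_{M_j\times M_j}p_s(z,x)\,|f_j(x)-f_j(z)|^2 .
\]
Let $j\to\infty$ and then $s\to0$. By \eqref{eq:iso},
\begin{equation}\label{eq:lsc}
\liminf_{j\to\infty}\int_{M_j}|\nabla f_j|^2\ge\sigma\int_Y|\nabla f|^2\,d\mu ,
\end{equation}
with the Euclidean gradient on the right.

For $a\in\R^k$, choose $a_j\in M_j$ converging to $a$, and let $\psi_j^a$ be half the squared distance to $a_j$ in $M_j$. Take $f_j=\chi(\psi_j^a)$, with $\chi$ smooth and compactly supported. By \eqref{eq:eikonal}, $|\nabla f_j|^2$ is a fixed continuous function of the distance to $a_j$. Hence
\begin{equation}\label{eq:recovery}
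\int_{M_j}|\nabla f_j|^2\longrightarrow\int_Y|\nabla f|^2\,d\mu .
\end{equation}
Thus $\sigma\le1$. So $\sigma=1$ and $\kappa=k$.

\emph{Step 3: $k\le n$.} Let $\phi_j\to0$ be uniformly Lipschitz, with supports as in Step 2. Apply \eqref{eq:lsc} to $f_j+t\phi_j$ and subtract \eqref{eq:recovery}. Letting $t\to0$ from both sides gives $\int\ip{f_j}{\phi_j}\to0$. Choosing $\chi$ equal to the identity on a long interval, we obtain
\begin{equation}\label{eq:weak}
\int_{M_j}\ip{\psi_j^a}{\phi_j}\longrightarrow0\qquad\text{for every }a\in\R^k .
\end{equation}

Let $a,b\in\R^k$ and $c=(a+b)/2$. By the parallelogram law in $\R^k$, the functions
\[
q_j=\psi_j^a+\psi_j^b-2\psi_j^c-|a-b|^2/4
\]
tend to zero locally uniformly. Let $\zeta_j\ge0$ be $1$-Lipschitz cutoff functions that equal one on the unit ball about $v_j$ and vanish outside the ball of radius two. Using \eqref{eq:weak} for $a$, $b$ and $c$, with $\phi_j=\zeta_jq_j$, gives $\int\zeta_j|\nabla q_j|^2\to0$. The parallelogram law for gradients and \eqref{eq:eikonal} now yield
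\[
|\nabla\psi_j^a-\nabla\psi_j^b|^2=4\psi_j^a+4\psi_j^b-8\psi_j^c+o(1)=|a-b|^2+o(1)
\]
in $L^1$ of the unit ball.

Apply this to all pairs from $\{0,e_1,\dots,e_k\}$, where the $e_i$ form the standard basis. The Gram matrix of the $k$ gradients $\nabla(\psi_j^{e_i}-\psi_j^0)$ then tends to the identity in $L^1$ of the unit ball. By \eqref{eq:dense}, for large $j$ it has rank $k$ on a subset of $E\subset U$ of positive measure. Hence $k\le n$ by Section~\ref{sec:charts}. Since $\kappa=k$ and $\kappa\ge n$, the lemma follows.
\end{proof}

We can now finish the proof.

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
Let $Y\in\cS$, and take $\delta$ from Lemma~\ref{lem:delta}, with constants $c_0$ and $c_\infty$. Rescale $Y$ at its base point, replacing $d$ and $\delta$ by $d/\rho$ and $\delta/\rho$, and let $\rho\to0$ along a subsequence. We obtain $Y'\in\cS$ with a radial Hilbertian pseudometric $\delta'$ that satisfies \eqref{eq:deltamoment} and $\delta'(o,\cdot)=c_0d(o,\cdot)$.

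Both constants of $\delta'$ equal $c_0$, so Lemma~\ref{lem:radial} gives $\delta'=c_0d$ on all of $Y'$. By \eqref{eq:deltamoment}, $c_0>0$. Thus Lemma~\ref{lem:flat} applies to $Y'$ and shows that $c_0^{-2}=n$. The same argument with $\rho\to\infty$ shows that $c_\infty^{-2}=n$. Hence $\delta=d/\sqrt n$ on $Y$. By \eqref{eq:deltamoment} and (S3),
\[
\int p_s(z,\cdot)\,\big(d(z,\cdot)^2-|\pi-\pi(z)|^2\big)\,d\mu=0 .
\]
The integrand is continuous and nonnegative, so $\pi$ is an isometric embedding.

For a sequence $x_j\to v$, apply this conclusion with $v_j=v$ and $\rho_j=d(x_j,v)$. It follows that
\[
\lim_{x\to v}\frac{|G(v)^{-1/2}(\Phi(x)-\Phi(v))|}{d(x,v)}=1\qquad\text{for almost every }v\in U\cap\cR .
\]
So almost all of $U\cap\cR$ is covered by the closed sets
\[
E_m=\{z:\ |\Phi(x)-\Phi(z)|\ge d(x,z)/m\text{ whenever }d(x,z)<1/m\},\qquad m\ge1 .
\]
The map $\Phi$ is bi-Lipschitz on each subset of $E_m\cap U$ of diameter less than $1/m$. On such a subset $\mu\ll\cH^n$, because the image of $\mu|_U$ is absolutely continuous. This proves that $\cR$ is rectifiable, with pieces of the stated dimension.

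For the converse, let $f\colon A\to U$ be a bi-Lipschitz embedding of a Borel set $A\subset\R^k$, with $\mu|_{f(A)}\ll\cH^k$. Choose $E\subset f(A)$ and $v=f(u)$ as in Section~\ref{sec:blowups}, but without the condition on $\omega$. The blow-ups at $v$ still satisfy (S1) and (S3).

Let $(z_i)$ be dense in $M$, and extend the functions $f_i=d(z_i,f(\cdot))$ to $\R^k$ with a common Lipschitz constant. By metric differentiation \cite[Section 3]{AK}, for almost every $u$ and for $u',u''\in A$,
\[
d(f(u'),f(u''))=\sup_i|Df_i(u)(u'-u'')|+o(|u'-u|+|u''-u|).
\]
We may also assume that $u$ is a density point of $A$, that $\Phi\circ f$ is differentiable at $u$, and that each $d(z_i,\cdot)$ has a differential $\xi_i$ at $v$ in the chart, with $|\xi_i|\le1$. Then $Df_i(u)=\xi_i\cdot D(\Phi\circ f)(u)$. Hence, for $x',x''\in E$,
\[
d(x',x'')\le|\Phi(x')-\Phi(x'')|+o\big(d(x',v)+d(x'',v)\big).
\]
So $\pi$ is an isometric embedding on every blow-up $Y$ at $v$.

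By \eqref{eq:gauss}, the Markov process on $Y$ has continuous paths. By (S3) and L\'evy's characterization, its image under $\pi$ is a standard Brownian motion in $\R^n$. Thus $Y=\R^n$, and $p_s(z,x)\mu(dx)$ is the standard Gaussian transition law. Symmetry of $p$ forces $\mu$ to be a multiple of Lebesgue measure, so $p$ is radial.

If $\omega(v,s_j)>\eps$ for a sequence $s_j\to0$, then by \eqref{eq:gauss} the witnessing points stay within a bounded distance of $v$ at scale $\sqrt{s_j}$. They would produce a blow-up whose kernel is not radial. Hence $v\in\cR$.
\end{proof}

\section{Examples}\label{sec:examples}

We prove the three parts of Theorem~\ref{thm:examples} in turn.

\subsection{Bridge simulation under a lower Ricci bound}

Compact $\RCD(K,N)$ spaces satisfy our standing assumptions. In both cases below we verify condition (c) of Theorem~\ref{thm:criterion}.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(i)]
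First let $\mu=\cH^N$, and let $v$ be arbitrary. Then $V(\rho)\asymp\rho^N$ for bounded $\rho$ \cite{DG}. By Laplacian comparison \cite{Gigli}, $\eta=(N+Cr^2)\mu-\Delta\psi$ is a finite nonnegative measure. Integration by parts gives $\int e^{-\psi/s}\,d(\Delta\psi)=2sZ'$, so
\[
\int e^{-\psi/s}\,d\eta\le CsZ-2s^{1+N/2}\big(s^{-N/2}Z\big)' .
\]
Since $s^{-N/2}Z(s)$ is bounded, the function $s^{-1-N/2}\int e^{-\psi/s}\,d\eta$ is integrable at zero. By \eqref{eq:gauss}, so is $s^{-1}\int p_s\,d\eta$. Now $S'=\int p_s\,d(\Delta\psi)\ge N-\int p_s\,d\eta$, and therefore
\[
\int_\eps^1\frac{S}{s^2}\,ds=\int_\eps^1\frac{S'}{s}\,ds+O(1)\ge N\log\frac1\eps-C .
\]
Together with $V(\sqrt\eps)\ge\eps^{N/2}/C$, this gives (c).

For a general compact $\RCD(K,N)$ space we use the following known facts.
\begin{itemize}
\item There is an integer $n$ such that the charts have dimension $n$ and $\liminf_{\rho\to0}V(v,\rho)/\rho^n>0$ for almost every $v$ \cite{BS,GP,AHT}.
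\item Eigenfunctions are Lipschitz, and $(\lip P_tf)^2\le e^{-Kt}P_t|\nabla f|^2$ everywhere for Lipschitz $f$ \cite{AGS}.
\item Inner products of gradients of eigenfunctions belong to $W^{1,2}$ \cite{Savare}.
\end{itemize}
The span of the eigenfunctions is dense in $W^{1,2}$. Hence, at almost every $v$, some $n$ eigenfunctions form a map $\Phi$ whose Gram matrix $G(v)$ is invertible. We may assume that $v$ is a Lebesgue point of $G$ and that the maximal function of $|\nabla G|^2$ is finite at $v$. After an affine change, $\Phi(v)=0$ and $G(v)=\mathrm{Id}$, and $\Delta\Phi$ is still bounded. Constants may now depend on $v$.

Summing the Poincar\'e inequality over dyadic balls, as is done for splitting maps in \cite{BMS}, gives
\begin{equation}\label{eq:gram}
\int_{B_\rho}|G-\mathrm{Id}|\le C\rho V(\rho)\qquad\text{for all }\rho>0 .
\end{equation}
With \eqref{eq:gauss}, this yields
\begin{equation}\label{eq:phimoment}
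P_s|\Phi|^2(v)=\int_0^sP_t(\tr G+\Phi\cdot\Delta\Phi)(v)\,dt\ge ns-Cs^{3/2}.
\end{equation}

It remains to compare $|\Phi|$ with $r$. Let $\rho=r(x)\le1$, let $0<\theta\le1$, and put $t=\theta^2\rho^2$. By \eqref{eq:gauss} and doubling, there is $m>0$ such that
\[
p_t(z,\cdot)\le C\theta^{-m}V(\rho)^{-1}e^{-r^2/(C\rho^2)}\qquad\text{whenever }r(z)\le\rho .
\]
By \eqref{eq:gram}, $P_t|G-\mathrm{Id}|(z)\le C\theta^{-m}\rho$ for such $z$.

Let $f=\xi\cdot\Phi$ with $|\xi|=1$. The gradient estimate gives $\lip P_tf\le1+C\theta^{-m}\rho$ along a geodesic from $v$ to $x$. Since also $|P_tf-f|\le C\theta\rho$, we obtain
\[
|f(x)|\le\rho\,\big(1+C\theta^{-m}\rho+C\theta\big).
\]
Take $\theta=\rho^\gamma$ with $\gamma=1/(m+1)$. Then $|\Phi|\le r+Cr^{1+\gamma}$ on $M$. By \eqref{eq:phimoment}, $S(s)\ge ns-Cs^{1+\gamma/2}$ for $s\le1$. Together with $V(\sqrt\eps)\ge\eps^{n/2}/C$, this gives (c).
\end{proof}

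Compact finite-dimensional Alexandrov spaces with their Hausdorff measure are noncollapsed $\RCD$ spaces \cite{Petrunin,ZZ}. So \eqref{eq:IS} and \eqref{eq:density} hold on them for all pairs of endpoints. In the collapsed case, exceptional targets do occur.

\begin{example}
Let $M=[0,1]$ and $\mu=h\,dx$, where $h(x)=\sqrt x\,(1+\eps\sin\log x)$. For small $\eps>0$ the function $h$ is concave, so $M$ is an $\RCD(0,2)$ space. Take $v=0$. Then $\Delta\psi=1+xh'/h$ is not constant on any interval, so $\beta>0$ by \eqref{eq:dual}. Scaling gives $\beta(e^{-2\pi}\rho)=\beta(\rho)$. The integral in Theorem~\ref{thm:criterion}(b) diverges, and the radial bridge is not valid at $0$.
\end{example}

\subsection{Bridge simulation on sub-Riemannian manifolds}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(ii)]
The Carnot--Carath\'eodory distance satisfies our assumptions, and $|\nabla f|$ is the length of the horizontal gradient; see \cite[Section 11]{HK}. Thus every chart has dimension $n$ at most the rank of the distribution.

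The distance $d$ dominates a Riemannian distance. So a set that is bi-Lipschitz equivalent for $d$ to a subset of $\R^n$ has Riemannian Hausdorff dimension at most $n<\dim M$, and is therefore null. Theorem~\ref{thm:rect} gives $\mu(\cR)=0$, and Theorem~\ref{thm:guides} completes the proof.
\end{proof}

If the measure-preserving isometries act transitively, it follows that $\cR$ is empty. For instance, for a left-invariant bracket-generating structure of rank two on $\mathrm{SO}(3)$ with Haar measure, no radial guide is valid at any target.

\subsection{Bridge simulation for continuous Riemannian metrics}

These spaces are rectifiable, so the second construction below also shows that rectifiability is not sufficient for validity of the radial bridge.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(iii)]
A continuous metric on a closed manifold is bi-Lipschitz equivalent to a smooth one and has quadratic energy, so our assumptions hold.

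Let $\varpi$ be a modulus of continuity of the metric, in coordinates in which it is Euclidean at $v$. On $B_{2\rho}$, the metric, the measure and the function $r$ agree with their Euclidean counterparts up to factors $1+O(\varpi(C\rho))$. Since $\cT$ is monotone in the domain, the same holds for the three quantities in \eqref{eq:beta}. Hence $\beta(\rho)^2\le C\varpi(C\rho)$ for small $\rho$. The Dini condition $\int_0^1\varpi(\rho)\,d\rho/\rho<\infty$ therefore implies (b).

For the counterexample we add thin fast channels, which shorten distances but hardly affect volumes. Let $L\ge100$ be a large integer, and put $\eps_j=L^{-j}$ and $h_j=2^{-L^j}$ for $j\ge1$. On the flat torus $\R^2/\mathbb Z^2$, let $\mathcal N_j$ be the union of all shortest segments between points of the grid $h_j\mathbb Z^2$. Put
\[
\chi_j=\big(1-h_j^{-7}\operatorname{dist}(\cdot,\mathcal N_j)\big)_+ ,
\]
and consider the metric $\exp(-2\sum_j\eps_j\chi_j)\,|dx|^2$. There are $O(h_j^{-4})$ segments, so the support of $\chi_j$ has area $O(h_j^3)$. The modulus of continuity of $\sum_j\eps_j\chi_j$ is at most
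\[
\sum_j\eps_j\min\{1,hh_j^{-7}\}=O\big(1/\log(1/h)\big),
\]
as one sees by splitting the sum according to whether $h_j^7\ge\sqrt h$.

Fix $v$ and a large $j$, and let $h_j^{1/2}\le\rho\le h_j^{1/4}$. The implied constants below do not depend on $L$. On $B_{4\rho}$, the terms with index less than $j$ oscillate by $O(h_j^{1/4-7/L})=o(\eps_{j+1})$. The terms with index greater than $j$ sum to at most $2\eps_{j+1}$. In linearly rescaled coordinates centred at $v$, the metric on this ball is therefore
\[
\big(1+O(\eps_{j+1})\big)\,e^{-2\eps_j\chi_j}|dx|^2 .
\]
Every point is within $O(h_j)$ of the grid, and $\chi_j=1$ on $\mathcal N_j$. Hence $r(x)=e^{-\eps_j}|x|+O(\eps_{j+1}\rho)$ on $B_{2\rho}$. Outside a set of area $O(h_j^3)=o(\eps_{j+1}\rho^2)$, the measure is $(1+O(\eps_{j+1}))\,dx$.

Put $R=e^{\eps_j}\rho$. Up to factors $1+O(\eps_{j+1})$, we obtain
\[
\int_{B_\rho}(\rho^2-r^2)=\frac{\pi R^2\rho^2}{2},\qquad
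\int_{B_\rho}r^2=\frac{\pi R^2\rho^2}{2},\qquad
\cT(\rho)\ge\frac{\pi R^4}{8}.
\]
For the last bound, use the test function $((1-C\eps_{j+1})R^2-|x|^2)_+$ and the conformal invariance of the Dirichlet integral in dimension two. Thus
\[
\beta(\rho)^2\ge1-e^{-2\eps_j}-C\eps_{j+1}\ge\eps_j
\]
if $L$ is large enough. For large $j$, each of the disjoint intervals $[h_j^{1/2},h_j^{1/4}]$ contributes at least $(\log2)/4$ to the integral in Theorem~\ref{thm:criterion}(b). That integral therefore diverges at every $v$.
\end{proof}

\end{document}
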